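\documentclass[11pt]{article}

\usepackage[margin=1in,footskip=0.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwProcedure}{Procedure}
\SetKwInput{KwOutput}{Output}

\newcommand{\reals}{\mathbb{R}}
\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\I}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\Cor}{C^{\mathrm{oracle}}}
\newcommand{\sd}{\,\triangle\,}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Optimal oracle approximation in conformal quantile regression\\ without regularity assumptions}
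\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sesia and Cand\`es (2020) showed that conformal quantile regression approaches the oracle prediction interval when the data are i.i.d., the quantile estimates are consistent, and the density of the conformity scores is bounded from below. The rates obtained since then also rely on such a lower bound. We replace the empirical quantile of the scores with a randomized threshold that needs no tuning, keeps finite-sample coverage, and obeys an oracle approximation bound under exchangeability alone. With consistent quantile estimates, the new intervals converge to a nondegenerate oracle whenever those of any valid method do. Then we prove two optimality properties. On every exchangeable distribution, the expected threshold is at most 32 times the expected expansion made by any valid threshold rule that uses half as many calibration points. For bounded responses, the distance from the oracle attains the minimax rate over all valid methods, which we determine up to absolute constants. With $m$ calibration points, miscoverage level $\alpha$ and mean squared quantile error $\eta$, this rate is $(\eta/\alpha)^{1/3}+(\alpha m)^{-1/2}$, while the worst-case error of the usual threshold does not tend to zero.
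\end{abstract}

\section{Introduction} \label{sec:introduction}

\subsection{Background and motivation}

Let $\{(X_i,Y_i)\}_{i=1}^{n+1}$ be exchangeable points in $\reals^d\times\reals$ with common distribution $P_{XY}$, and write $(X,Y)$ for the last one. After seeing $X$ and the first $n$ points, we want to report a set $\hat C(X)$ such that
\begin{align} \label{eq:coverage}
  \P{Y\in\hat C(X)}\geq 1-\alpha.
\end{align}
We call a method, possibly randomized, \textit{valid} if it satisfies~\eqref{eq:coverage} for every exchangeable law of the data. Conformal inference~\cite{vovk2005,lei2018,angelopoulos2024} turns any regression algorithm into a valid method.

A natural target for such a method is the oracle interval
\begin{align*}
  \Cor(x)=[q_\lo(x),q_\up(x)],
\end{align*}
whose endpoints are conditional quantiles of $Y$ given $X=x$ at levels $\alpha/2$ and $1-\alpha/2$. If the quantiles are not unique, we allow any measurable choice, including the one that makes the interval narrowest. As in~\cite{sesia2020}, we measure the error by $L(\hat C(X)\sd\Cor(X))$, the Lebesgue measure of the symmetric difference.

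The main theorem of Sesia and Cand\`es~\cite[Theorem~1]{sesia2020} states that this error is $\oP(1)$ for conformal quantile regression~\cite{romano2019,kivaranovic2020}. It assumes i.i.d.\ data, mean-square consistency of the quantile estimates, and a \textit{regularity} condition: the density of the conformity scores is bounded away from zero around the origin. Finite-sample rates were later proved in~\cite{yao2025,isaev2026,zhai2026}, in each case under a lower bound on the probability mass near the oracle endpoints. That condition fails for discrete responses, and the resulting bounds deteriorate when an endpoint lies in a region of low density. In this work, we determine how closely a valid method can approximate the oracle without it, and we give a single procedure that does so.

\subsection{Conformal quantile regression} \label{sec:cqr}

The observations are split, independently of their values, into a training set $\mathcal I_1$ and a calibration set $\mathcal I_2$. We set
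\begin{align*}
  m=|\mathcal I_2|,\qquad N=m+1,\qquad k=(1-\alpha)N,
\end{align*}
and we assume throughout that $\alpha N\geq 8$. A black box fitted on $\mathcal I_1$ returns quantile estimates $\hat q_\lo,\hat q_\up$ and positive weight functions $w_\lo,w_\up$. In the nested form of~\cite{gupta2022}, these define the bands
\begin{align*}
  B_t(x)=\left[\hat q_\lo(x)-t\,w_\lo(x),\ \hat q_\up(x)+t\,w_\up(x)\right],\qquad t\in\reals,
\end{align*}
and the conformity scores
\begin{align*}
  E_i=\max\left\{\frac{\hat q_\lo(X_i)-Y_i}{w_\lo(X_i)},\ \frac{Y_i-\hat q_\up(X_i)}{w_\up(X_i)}\right\}.
\end{align*}
Thus $Y_i\in B_t(X_i)$ if and only if $E_i\leq t$. We write $E$ for the score of the test point. The three methods compared in~\cite{sesia2020} are special cases. For CQR both weights equal one, for CQR-r both equal $\hat q_\up-\hat q_\lo$, and for CQR-m they are the distances from the two estimated quantiles to an estimated median. Each method reports $B_{\hat Q}(X)$, where $\hat Q$ is the $\lceil k\rceil$-th smallest calibration score.

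The threshold $\hat Q$ takes no account of how far the band must move to capture one more point. For example, let $Y$ be independent of $X$, with density
\begin{align} \label{eq:gap}
  3(1-\alpha)\ \text{ on } [\tfrac13,\tfrac23],\qquad 3\alpha\ \text{ on } [0,\tfrac16]\cup[\tfrac56,1],
\end{align}
and suppose that the black box returns the narrowest oracle $[\frac13,\frac23]$ with unit weights. With probability tending to $1/2$, this interval covers fewer than $k$ calibration points. The shortfall is only of order $\sqrt m$, yet $\hat Q$ is then at least $1/6$. It would have been enough to cross the gap with probability of order $m^{-1/2}$.

This suggests looking for the cheapest \textit{random} expansion that covers enough calibration points on average. Define
\begin{align} \label{eq:V}
  H(t)=\sum_{i\in\mathcal I_2}\I{E_i\leq t},\qquad
  V_r=\inf\left\{\int t\,d\nu(t):\int H\,d\nu\geq k+r\right\},\quad r>0,
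\end{align}
where $\nu$ ranges over probability measures on $[0,\infty)$. A minimizer can change abruptly with a single score, so the usual proof of~\eqref{eq:coverage} does not apply to it. We use a smoothed version. Fix $b>1$ and, for $0<\lambda<\infty$, let $G_\lambda$ be the distribution on $[0,\infty)$ with density proportional to
\begin{align} \label{eq:gibbs}
  b^{H(t)}e^{-\lambda t}.
\end{align}
Let $G_\infty$ be the point mass at zero. Our procedure is Algorithm~\ref{alg:gibbs}. We take $b=2$ everywhere except in Theorem~\ref{thm:valid}.

\begin{algorithm}[!htb]
  \KwInput{data $\{(X_i,Y_i)\}_{i=1}^n$, test covariates $X$, black box, level $\alpha$.}
  \KwProcedure{}
  fit the black box on $\mathcal I_1$ and compute the scores $E_i$ for $i\in\mathcal I_2$\;
  find the largest $\hat\lambda\in(0,\infty]$ such that $\int H\,dG_{\hat\lambda}\geq k$\;
  draw $\hat T\geq0$ with $\mathbb P[\hat T\geq t\mid\text{data}]=\varphi\left(G_{\hat\lambda}([t,\infty))\right)$, where $\varphi(s)=\dfrac{bs}{1+(b-1)s}$\;
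  \KwOutput{the interval $\hat C(X)=B_{\hat T}(X)$.}
  \caption{Conformal quantile regression with a Gibbs threshold}
  \label{alg:gibbs}
\end{algorithm}

The density~\eqref{eq:gibbs} is piecewise exponential and $\int H\,dG_\lambda$ is monotone in $\lambda$. Hence $\hat\lambda$ can be found by bisection, at cost $O(m)$ per step once the scores are sorted. One draw of $\hat T$ serves for all test points.

Several ingredients of this construction are known. Mixing two thresholds can reduce the average length; see~\cite{min2026}, and~\cite{liu2026} for the online setting. The distribution~\eqref{eq:gibbs} is an instance of the exponential mechanism~\cite{mcsherry2007}, which is used in~\cite{angelopoulos2022} to compute a private conformal threshold at an inflated level. The stability of exponential weights is used in~\cite{hegazy2025} to select among conformal sets. What we add is the choice of $\hat\lambda$ from the data and the correction $\varphi$. Together, they give coverage with no adjustment of the level, at a cost that is a constant multiple of the optimum in~\eqref{eq:V}.

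\section{Theoretical analysis} \label{sec:theory}

We first prove finite-sample bounds for Algorithm~\ref{alg:gibbs}, and then characterize when it converges to the oracle. The results cover all three types of scores. The second assumption below is used only in asymptotic statements. In those statements $\alpha$ and $P_{XY}$ are fixed and $m\to\infty$, while the joint law of the data may change with $n$. All proofs are in Appendix~\ref{sec:proofs}.

\begin{assumption}[exchangeability] \label{ass:exch}
The $n+1$ points are exchangeable, with marginal distribution $P_{XY}$.
\end{assumption}

\begin{assumption}[consistency in probability] \label{ass:cons}
Both $\hat q_\lo(X)-q_\lo(X)$ and $\hat q_\up(X)-q_\up(X)$ are $\oP(1)$. The weights $w_\lo(X),w_\up(X)$ and their reciprocals are $\OP(1)$.
\end{assumption}

The first part of Assumption~\ref{ass:cons} is weaker than the mean-square consistency required in~\cite{sesia2020}. The second part is trivial for CQR. It follows from the first for CQR-r if the oracle has positive length almost surely, and for CQR-m if the estimated median converges to a function strictly between $q_\lo$ and $q_\up$.

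\begin{theorem}[coverage and cost] \label{thm:valid}
Under Assumption~\ref{ass:exch}, Algorithm~\ref{alg:gibbs} satisfies~\eqref{eq:coverage} for every $b>1$. Moreover, for every data set and every $r>0$,
\begin{align*}
  \E{\hat T\mid\mathrm{data}}\leq\frac{b}{1-b^{-r}}\,V_r .
\end{align*}
In particular, $\mathbb E[\hat T\mid\mathrm{data}]\leq4V_1$ when $b=2$.
\end{theorem}

The leading factor tends to one if $b\to1$ and $r\log b\to\infty$. Note also that $V_1$ is at most the positive part of the order statistic that follows $\hat Q$, and it can be far smaller.

To compare $\hat C$ with the oracle, define the error of the black box as
\begin{align*}
  D(x)=\max\left\{\frac{|\hat q_\lo(x)-q_\lo(x)|}{w_\lo(x)},\ \frac{|\hat q_\up(x)-q_\up(x)|}{w_\up(x)}\right\}.
\end{align*}
A comparison of the endpoints gives, for all $x$,
\begin{align} \label{eq:endpoints}
  L\left(\hat C(x)\sd\Cor(x)\right)\leq\left(w_\lo(x)+w_\up(x)\right)\left(D(x)+\hat T\right),
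\end{align}
so it remains to bound $\hat T$. Let $M$ be the number of calibration points that the oracle misses, and set
\begin{align*}
  u(t)=\P{Y\in\Cor(X)\setminus B_t(X)},\qquad
  \Delta_m=\E{\left(\frac{M+2}{N}-\alpha\right)_+}.
\end{align*}
Clearly, $u(t)\leq\P{D(X)>t}$. For i.i.d.\ data, $M$ has mean and variance at most $\alpha m$, and therefore
\begin{align} \label{eq:Delta}
  \Delta_m\leq\frac{\E{|M-\E{M}|}}{2N}+\frac2N\leq\frac12\sqrt{\frac\alpha N}+\frac2N\leq\frac54\sqrt{\frac\alpha N}.
\end{align}

\begin{theorem}[oracle approximation] \label{thm:oracle}
The threshold $\hat T$ in~\eqref{eq:endpoints} satisfies the following bounds.
\begin{enumerate}[(a)]
\item Under Assumption~\ref{ass:exch}, for every $\rho\geq0$ there is an event $\mathcal A_\rho$ of probability at least $1-4\P{E>\rho}/\alpha$ such that
\begin{align*}
  \E{\hat T\,\I{\mathcal A_\rho}}\leq\inf_{t\geq0}\left\{4t+\frac{8\rho}{\alpha}\left(u(t)+\Delta_m\right)\right\}.
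\end{align*}
\item Suppose the data are i.i.d., and take all probabilities conditional on the training data. Fix $t\geq0$, a number $\rho\geq0$ with $\P{E>\rho}\leq\alpha/2$, and $\delta\in(0,1)$ such that
\begin{align*}
  h=\sqrt{\frac{2\alpha\log(1/\delta)}{m}}+\frac2m\leq\frac\alpha2.
\end{align*}
Then, with probability at least $1-\delta$,
\begin{align*}
  \E{\hat T\mid\mathrm{data}}\leq4t+\frac{8\rho}{\alpha}\left(u(t)+h\right).
\end{align*}
\end{enumerate}
\end{theorem}

Neither part requires a density or a moment. The number $\rho$ only sets the scale, and the algorithm does not need to know it.

The closest earlier bound is Proposition~1 of Isaev et al.~\cite{isaev2026}, for CQR with i.i.d.\ data. It assumes that the conditional densities are at most $\Lambda$, and that the conditional mass grows at rate at least $\mu>0$ on both sides of both oracle endpoints. It bounds the $L^p(P_X)$ error of the interval length, with probability $1-\delta$, by a multiple of
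\begin{align*}
  \left(1+\frac\Lambda\mu\right)\|D\|_p+\frac1\mu\sqrt{\frac{\log(4/\delta)}{m}},
\end{align*}
provided that this quantity is small enough. The upper bound on the density alone gives $u(0)\leq2\Lambda\|D\|_1$. Hence Theorem~\ref{thm:oracle}(b) yields, with probability $1-\delta$ and for all $p\in[1,\infty]$,
\begin{align} \label{eq:Lp}
  \E{\left\|L\left(\hat C\sd\Cor\right)\right\|_{L^p(P_X)}\,\middle|\,\text{data}}
  \leq2\|D\|_p+\frac{16\rho}{\alpha}\left(2\Lambda\|D\|_1+h\right).
\end{align}
Thus, on average over the draw of $\hat T$, the same rate holds with no lower bound $\mu$ at all. By Markov's inequality, one may take $\rho=\rho_0+4\|D\|_1/\alpha$, where $\rho_0$ is a $(1-\alpha/4)$-quantile of the distance from $Y$ to $\Cor(X)$. The rates in~\cite{yao2025}, for linear models, and in~\cite{zhai2026}, for time series, likewise require a lower bound on the density or on the growth of the score distribution.

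Part~(a) also lets us replace the independence assumption of~\cite{sesia2020} with a condition that cannot be weakened.

\begin{corollary}[asymptotic efficiency] \label{cor:iff}
Under Assumptions~\ref{ass:exch}--\ref{ass:cons}, if $\Delta_m\to0$, then
\begin{align} \label{eq:efficient}
  L\left(\hat C(X)\sd\Cor(X)\right)=\oP(1).
\end{align}
Conversely, suppose that Assumption~\ref{ass:exch} holds and $q_\lo(X)<q_\up(X)$ almost surely. If some valid method that outputs intervals satisfies~\eqref{eq:efficient}, then $\Delta_m\to0$.
\end{corollary}

The method in the converse may use all $n$ observations, and it may be designed with knowledge of their law. The condition $\Delta_m\to0$ holds for i.i.d.\ data by~\eqref{eq:Delta}. The same calculation, conditional on the covariates, shows that it holds for any exchangeable design with responses drawn independently from $P_{Y\mid X}$.

It is natural to ask how much of this is true for the usual threshold. The next result shows that the regularity condition can be dropped from the qualitative statement of~\cite{sesia2020} for one particular choice of oracle, but that no rate survives.

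\begin{proposition}[the usual threshold] \label{prop:usual}
Suppose the data are i.i.d.
\begin{enumerate}[(a)]
\item If $q_\lo$ and $q_\up$ are the smallest conditional quantiles at their respective levels and Assumption~\ref{ass:cons} holds, then $B_{\hat Q}$ satisfies~\eqref{eq:efficient}.
\item For every sequence $a_m\downarrow0$, there is a response $Y$, independent of $X$ and with a bounded positive density on $[0,1]$, such that CQR with the exact quantiles satisfies
\begin{align*}
  \liminf_{m\to\infty}\P{L\left(B_{\hat Q}(X)\sd\Cor(X)\right)>a_m}\geq\frac12.
\end{align*}
\end{enumerate}
\end{proposition}

In part~(b), and in example~\eqref{eq:gap}, the expected error of Algorithm~\ref{alg:gibbs} is at most $20/\sqrt{\alpha N}$. This follows from Theorem~\ref{thm:oracle}(a) with $t=0$ and $\rho=1$. We show next that no valid method can do substantially better.

\section{Comparison with other valid methods} \label{sec:comparison}

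In this section, $\alpha\leq1/2$.

\subsection{Comparison on each distribution}

Fix the fitted black box. A \textit{valid threshold rule with $\ell$ points} maps $\ell$ observations and independent noise to a number $T'\in[-\infty,\infty]$, in such a way that $B_{T'}$ has coverage at least $1-\alpha$ under every exchangeable law of $\ell+1$ points. The rule need not be symmetric, and it may be tailored to the true distribution.

\begin{theorem}[optimality on each distribution] \label{thm:instance}
Let $m=2\ell+1$ and $\alpha N\geq66$. Under Assumption~\ref{ass:exch}, every valid threshold rule $T'$ applied to $\ell$ of the calibration points satisfies, conditional on the training data,
\begin{align*}
  \E{\hat T}\leq32\,\E{T'_+}.
\end{align*}
Consequently, for the CQR weights,
\begin{align*}
  \E{L\left(\hat C(X)\sd\Cor(X)\right)}\leq32\,\E{L\left(B_{T'}(X)\sd\Cor(X)\right)}+66\,\E{D(X)}.
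\end{align*}
\end{theorem}

Therefore, whatever rate of expected expansion a valid threshold rule achieves, under whatever assumptions, Algorithm~\ref{alg:gibbs} achieves it too with about twice the calibration data. By example~\eqref{eq:gap}, no constant would make this true for $\hat Q$. Tibshirani et al.~\cite{tibshirani2026} identify the valid method with the smallest expected size for a \textit{known} distribution. Theorem~\ref{thm:instance} has a narrower class of competitors, but it concerns one rule that does not know the distribution.

\subsection{Comparison in the worst case}

We now allow all valid methods, including those that output arbitrary sets and adapt them to $X$. Fix $p\in[1,\infty)$, $\varepsilon\in(0,1]$ and $\Lambda\in[3,\infty]$. An \textit{instance} consists of a distribution $P_{XY}$, an oracle for it, and a fixed black box with unit weights, such that:
\begin{enumerate}[(i)]
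\item $Y$, $\hat q_\lo$ and $\hat q_\up$ take values in $[0,1]$;
\item $\|D\|_{L^p(P_X)}\leq\varepsilon$;
\item if $\Lambda<\infty$, the conditional law of $Y$ given $X$ has a density bounded by $\Lambda$.
\end{enumerate}
A method receives the black box and $m$ i.i.d.\ observations, and it must be valid for each black box. Its risk $\mathcal R(C')$ is the supremum of $\mathbb E[L(C'(X)\sd\Cor(X))]$ over all instances.

\begin{theorem}[minimax rate] \label{thm:minimax}
Suppose that
\begin{align*}
  t_*=\min\left\{\left(\frac{\varepsilon^p}{\alpha}\right)^{1/(p+1)},\ \left(\frac\Lambda\alpha\right)^{1/p}\varepsilon\right\}\leq1.
\end{align*}
Then the output $\hat C$ of Algorithm~\ref{alg:gibbs} satisfies
\begin{align*}
  \frac1{33}\left(t_*+\frac1{\sqrt{\alpha N}}\right)\leq\inf_{C'\ \mathrm{valid}}\mathcal R(C')\leq\mathcal R(\hat C)\leq42\,t_*+\frac{20}{\sqrt{\alpha N}}.
\end{align*}
The lower bound still holds if all conditional densities are required to be at least $3\alpha/2$ on $[0,1]$.
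\end{theorem}

The two bounds match in all five parameters, although the algorithm knows none of $p$, $\varepsilon$ and $\Lambda$. The last sentence of the theorem shows that the lower bound is attained on distributions that satisfy the regularity condition of~\cite{sesia2020}. The minimax bounds in~\cite{isaev2026} address a different question, namely the coverage error of thresholds for a fixed score.

For $p=2$, $\Lambda=\infty$ and $\eta=\varepsilon^2$, the rate is $(\eta/\alpha)^{1/3}+(\alpha N)^{-1/2}$. The black box itself is within $2\eta^{1/2}$ of the oracle on average, so validity costs a polynomial factor, however large the calibration set. The power $\eta^{1/3}$ appears in the proof in~\cite{sesia2020} as a truncation level, and Theorem~\ref{thm:minimax} shows that it is intrinsic.

\section{Conclusion} \label{sec:conclusion}

Earlier rates for conformal quantile regression were obtained by inverting the distribution function of the scores, which requires it to grow near the target level. We have shown that this requirement comes from the choice of threshold. A randomized threshold computed from the same scores approximates the oracle without it, at the minimax rate. It also competes with every valid threshold rule on every exchangeable distribution.

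The method has limitations. It never shrinks the fitted band, so it does not correct a black box that over-covers. When the black box is inaccurate, two draws of $\hat T$ may give quite different intervals, a concern raised for randomized methods in~\cite{min2026}. Our bounds control the mean of $\hat T$ and do not give exponential tails for the draw itself. This is unavoidable in general: in example~\eqref{eq:gap}, inequality~\eqref{eq:mad} below forces every valid threshold rule with $m$ points to reach $1/6$ with probability at least $1/(4\sqrt{\alpha N})$. Finally, we have not optimized the constants, or the factor of two in the sample size in Theorem~\ref{thm:instance}.

\appendix
\section{Proofs} \label{sec:proofs}

The lower bounds use the known fact that a valid method remains valid conditional on the unordered data~\cite{vovk2005,tibshirani2026}. We record a consequence.

\begin{lemma} \label{lem:bag}
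Let $C'$ be a valid method based on $n$ observations, and let $M'$ be the number of the $n+1$ points that the oracle misses. Under Assumption~\ref{ass:exch},
\begin{align*}
  \P{Y\in C'(X)\setminus\Cor(X)}\geq\E{\left(\frac{M'}{n+1}-\alpha\right)_+}.
\end{align*}
If there are $N$ i.i.d.\ points in total, each missed by the oracle with probability exactly $\alpha\leq1/2$, then
\begin{align} \label{eq:mad}
  \P{Y\in C'(X)\setminus\Cor(X)}\geq\frac14\sqrt{\frac\alpha N}.
\end{align}
\end{lemma}

\begin{proof}
Given the unordered data, the points are still exchangeable. So $C'$ misses the test point with conditional probability at most $\alpha$, while the oracle misses it with conditional probability $M'/(n+1)$. This proves the first claim. In the second, $M'$ is binomial with parameters $N$ and $\alpha\in[1/N,1-1/N]$. In this range, $\E{|M'-\alpha N|}\geq\sqrt{N\alpha(1-\alpha)/2}$ by~\cite{berend2013}. Now use $\E{(M'-\alpha N)_+}=\E{|M'-\alpha N|}/2$.
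\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
We check that $\hat\lambda$ is well defined, and then prove the two claims.

\medskip\noindent(i) \textit{Existence.} Let $c(\lambda)=\int H\,dG_\lambda$. Multiplying a density by a nondecreasing function and renormalizing makes the distribution stochastically larger. Hence $G_\lambda$ decreases stochastically in $\lambda\in(0,\infty]$, and $c$ is nonincreasing. It is continuous on $(0,\infty)$ by dominated convergence. Since $1\leq b^{H}\leq b^m$,
\begin{align*}
  G_\lambda([t,\infty))\leq b^me^{-\lambda t},\qquad G_\lambda([0,t])\leq b^m(1-e^{-\lambda t}).
\end{align*}
The function $H$ is constant on some interval $[0,t_0)$ and equals $m$ for large $t$. It follows that $c(\lambda)\to H(0)=c(\infty)$ as $\lambda\to\infty$, and $c(\lambda)\to m>k$ as $\lambda\to0$. So $\hat\lambda$ exists. Either $\hat\lambda=\infty$ and $\hat T=0$, or $\hat\lambda<\infty$ and $c(\hat\lambda)=k$.

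\medskip\noindent(ii) \textit{Coverage.} Add the test score by setting $H^+(t)=H(t)+\I{E\leq t}$. Define $G^+_\lambda$, $c^+$ and $\lambda^+$ from $H^+$ in the same way as $G_\lambda$, $c$ and $\hat\lambda$ were defined from $H$, with the same $k$. The distribution $G^+_{\lambda^+}$ is a symmetric function of the $N$ scores, which are exchangeable. Moreover,
\begin{align*}
  \sum_{i\in\mathcal I_2\cup\{n+1\}}G^+_{\lambda^+}([E_i,\infty))=c^+(\lambda^+)\geq k.
\end{align*}
Therefore $\mathbb E[G^+_{\lambda^+}([E,\infty))]\geq k/N=1-\alpha$.

For each $\lambda$, the distribution $G^+_\lambda$ is obtained from $G_\lambda$ by multiplying the mass on $[E,\infty)$ by $b$ and renormalizing. This has two consequences. First,
\begin{align*}
  G^+_\lambda([E,\infty))=\varphi\left(G_\lambda([E,\infty))\right).
\end{align*}
Second, $G^+_\lambda$ is stochastically at least as large as $G_\lambda$, so $c^+(\lambda)\geq\int H\,dG^+_\lambda\geq c(\lambda)$. In particular, $c^+(\hat\lambda)\geq k$, and thus $\lambda^+\geq\hat\lambda$. As $G^+_\lambda$ decreases stochastically in $\lambda$,
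\begin{align*}
  G^+_{\lambda^+}([E,\infty))\leq G^+_{\hat\lambda}([E,\infty))=\varphi\left(G_{\hat\lambda}([E,\infty))\right).
\end{align*}
The right-hand side is the probability that $\hat T\geq E$ given all $n+1$ points. Taking expectations proves~\eqref{eq:coverage}.

\medskip\noindent(iii) \textit{Cost.} We may assume that $\lambda=\hat\lambda$ is finite. Let $\tau$ be the mean of $G_\lambda$. Since $\varphi(s)\leq bs$, we have $\mathbb E[\hat T\mid\text{data}]\leq b\tau$. Write the density of $G_\lambda$ as
\begin{align*}
  g(t)=\frac{\lambda\,b^{H(t)}e^{-\lambda t}}{Z},\qquad Z=\int_0^\infty\lambda\,b^{H(s)}e^{-\lambda s}\,ds.
\end{align*}
Restricting the integral to $[t,\infty)$ shows that $\log Z\geq H(t)\log b-\lambda t$ for all $t\geq0$. Hence, for any $\nu$ feasible in~\eqref{eq:V},
\begin{align} \label{eq:Zlow}
  \log Z\geq(k+r)\log b-\lambda\int t\,d\nu(t).
\end{align}
Among densities on $[0,\infty)$ with mean $\tau$, the exponential density has the largest entropy, namely $1+\log\tau$. Using $c(\lambda)=k$, we get
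\begin{align} \label{eq:Zup}
  -\log\lambda-k\log b+\lambda\tau+\log Z=-\int g\log g\leq1+\log\tau.
\end{align}
Combining~\eqref{eq:Zlow} and~\eqref{eq:Zup} with the inequality $1+\log x\leq x$ gives
\begin{align*}
  \lambda\int t\,d\nu(t)\geq\lambda\tau-1-\log\left(b^{-r}\lambda\tau\right)\geq(1-b^{-r})\lambda\tau.
\end{align*}
Thus $\tau\leq V_r/(1-b^{-r})$, which completes the proof.
\end{proof}

In the remaining proofs, let $K(t)=m-H(t)$ be the number of calibration scores above $t$. Since $m-k-1=\alpha N-2$, Theorem~\ref{thm:valid} says that
\begin{align} \label{eq:feasible}
  \int K\,d\nu\leq\alpha N-2\quad\Longrightarrow\quad\E{\hat T\mid\text{data}}\leq4\int t\,d\nu(t).
\end{align}
The probability measure $\nu$ on $[0,\infty)$ may depend on the data and on their distribution.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
In both parts, $\nu$ puts mass $1-\pi$ at $t$ and mass $\pi$ at $t+\rho$, so its mean is $t+\pi\rho$.

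\medskip\noindent(a) Let $\mathcal A_\rho=\{K(\rho)\leq\alpha N/2-2\}$. We have $\E{K(\rho)}=m\P{E>\rho}$ and $\alpha N/2-2\geq\alpha N/4$, so Markov's inequality gives the stated probability. Fix $t\geq0$ and choose
\begin{align*}
  \pi=\min\left\{1,\ \frac{2\,(K(t)-\alpha N+2)_+}{\alpha N}\right\}.
\end{align*}
On $\mathcal A_\rho$, the condition in~\eqref{eq:feasible} clearly holds if $\pi$ is $0$ or $1$. Otherwise $K(t)>\alpha N-2$, so $K(t)-K(t+\rho)\geq\alpha N/2$ and
\begin{align*}
  \int K\,d\nu\leq K(t)-\pi\alpha N/2=\alpha N-2.
\end{align*}
Hence $\mathbb E[\hat T\,\I{\mathcal A_\rho}]\leq4t+4\rho\,\E{\pi}$. Let $J$ count the calibration points with $Y_i\in\Cor(X_i)\setminus B_t(X_i)$. Then $K(t)\leq M+J$ and $\E{J}=m\,u(t)$. Therefore $\E{\pi}\leq2(u(t)+\Delta_m)/\alpha$, as required.

\medskip\noindent(b) Choose $\pi=\min\{1,2(u(t)+h)/\alpha\}$. Then $\int K\,d\nu$ is the sum of the $m$ i.i.d.\ variables
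\begin{align*}
  (1-\pi)\I{E_i>t}+\pi\I{E_i>t+\rho}\in[0,1].
\end{align*}
Their mean is at most $(1-\pi)(\alpha+u(t))+\pi\alpha/2\leq\alpha-h$; when $\pi=1$, this uses $h\leq\alpha/2$. An average of $m$ i.i.d.\ variables in $[0,1]$ with mean at most $\theta$ exceeds $\theta'>\theta$ with probability at most $\exp\{-m(\theta'-\theta)^2/(2\theta')\}$. This follows from~\cite[Theorem~1]{hoeffding1963} and the bound $\mathrm{KL}(\theta'\|\theta)\geq(\theta'-\theta)^2/(2\theta')$ for Bernoulli distributions. With $\theta=\alpha-h$ and $\theta'=\alpha-2/m$, we obtain $\int K\,d\nu\leq\alpha m-2$ with probability at least $1-\delta$. The claim follows from~\eqref{eq:feasible}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Let $R$ be the distance from $Y$ to $\Cor(X)$. Its law does not depend on $n$. By Assumption~\ref{ass:cons}, $D(X)=\oP(1)$ and
\begin{align*}
  E_+\leq D(X)+\frac{R}{\min\{w_\lo(X),w_\up(X)\}}=\OP(1).
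\end{align*}
For $s,t,\rho>0$, Theorem~\ref{thm:oracle}(a) and Markov's inequality give
\begin{align*}
  \P{\hat T>s}\leq\frac4\alpha\P{E>\rho}+\frac{4t}{s}+\frac{8\rho}{\alpha s}\left(\P{D(X)>t}+\Delta_m\right).
\end{align*}
Let $m\to\infty$, then $t\to0$, and then $\rho\to\infty$. This shows that $\hat T=\oP(1)$, and~\eqref{eq:efficient} follows from~\eqref{eq:endpoints}.

For the converse, let $C'$ be a valid interval method that satisfies~\eqref{eq:efficient}, and fix $s>0$. With probability tending to one, $L(C'(X)\sd\Cor(X))$ is smaller than both $s$ and the length of $\Cor(X)$. On that event the two intervals intersect, and every point of $C'(X)$ is within distance $s$ of $\Cor(X)$. By Lemma~\ref{lem:bag},
\begin{align*}
  \E{\left(\frac{M'}{n+1}-\alpha\right)_+}\leq\P{0<R\leq s}+o(1).
\end{align*}
Letting $s\to0$ shows that the left-hand side tends to zero. Given $M'$, the count $M$ is hypergeometric with mean $mM'/(n+1)$ and variance at most $m/4$. Hence
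\begin{align*}
  \Delta_m\leq\E{\left(\frac{M'}{n+1}-\alpha\right)_+}+\frac1{2\sqrt m}+\frac2N\to0. &\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:usual}]
(a) Inequality~\eqref{eq:endpoints} also holds for $B_{\hat Q}$, with $|\hat Q|$ in place of $\hat T$. So it suffices to show that $\hat Q=\oP(1)$. Fix $t,\delta>0$. By Assumption~\ref{ass:cons} and Markov's inequality, there is $w_0>0$ such that, for large $n$, the random set
\begin{align*}
  S=\{x:\min\{w_\lo(x),w_\up(x)\}\geq w_0\}
\end{align*}
satisfies $P_X(S)\geq1/2$ with probability at least $1-\delta$. Let $F_x$ be the distribution function of $Y$ given $X=x$, put $s=tw_0/2$, and define
\begin{align*}
  g(x)=\min\left\{\frac\alpha2-F_x(q_\lo(x)-s),\ 1-\frac\alpha2-F_x(q_\up(x)-s),\ 1-\alpha\right\}.
\end{align*}
Because $q_\lo$ and $q_\up$ are the smallest quantiles, $g>0$. Hence $c=\inf\{\int_A g\,dP_X:P_X(A)\geq1/2\}$ is positive.

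Suppose that $D(x)\leq t/2$. Then $B_t(x)$ contains $[q_\lo(x)-tw_\lo(x)/2,\,q_\up(x)]$, so its conditional coverage is at least $1-\alpha+g(x)\I{x\in S}$. Similarly, $B_{-t}(x)$ is contained in $(q_\lo(x),\,q_\up(x)-tw_\up(x)/2]$, so its conditional coverage is at most $1-\alpha-g(x)\I{x\in S}$. Conditional on training data for which $P_X(S)\geq1/2$, we obtain
\begin{align*}
  \P{E\leq t}&\geq1-\alpha+c-\P{D(X)>t/2},\\
  \P{E\leq-t}&\leq1-\alpha-c+\P{D(X)>t/2}.
\end{align*}
The last conditional probability is $\oP(1)$. Since the calibration scores are conditionally i.i.d., Hoeffding's inequality gives $\limsup\mathbb P[|\hat Q|>t]\leq\delta$.

\medskip\noindent(b) After enlarging the sequence and changing finitely many terms, we may assume that it is strictly decreasing and that $a_1\leq1/6$. Let $Y$ be symmetric about $1/2$, with density $3(1-\alpha)$ on $[\frac13,\frac23]$. Specify its law outside this interval by giving $E=|Y-\frac12|-\frac16$ density $\alpha/j^2$ on $(a_{j+1},a_j]$ for each $j\geq1$, and spreading the remaining mass uniformly on $(a_1,\frac13]$. The oracle is $[\frac13,\frac23]$, and $\P{0<E\leq a_m}\leq m^{-2}$. So, with probability at least $1-1/m$, no calibration score lies in $(0,a_m]$. By the central limit theorem, $\mathbb P[\hat Q>0]\to1/2$. When both events occur, the error equals $2\hat Q>a_m$.
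\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
We run the competing rule on a random half of the calibration set and turn its law into a measure $\nu$ for~\eqref{eq:feasible}. Condition on the training and calibration data, and label the calibration points so that $E_1\geq\dots\geq E_m$. Let
\begin{align*}
  a=\lfloor\alpha N\rfloor-2,\qquad A=\{1,\dots,a\}.
\end{align*}
Since $N=2(\ell+1)$, we have $64\leq a\leq\ell-1$. Draw indices $i_1,\dots,i_\ell,j$ from $\{1,\dots,m\}$ uniformly without replacement. Let $T$ be the positive part of the competing rule applied to the points $i_1,\dots,i_\ell$. We may assume that $\E{T}<\infty$. Put $s_i=\P{T\geq E_i}$, which is nondecreasing in $i$. Let $\mathcal B$ be the event that at least $\alpha(\ell+1)$ of the $\ell+1$ drawn indices belong to $A$.

\medskip\noindent(i) \textit{For $i\notin A$, we have $\P{\mathcal B\mid j=i}\geq1/4$.} Given $j=i$, the indices $i_1,\dots,i_\ell$ form a random half of the other $2\ell$ indices. The number $W$ of them in $A$ is hypergeometric and symmetric about $a/2$, with variance
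\begin{align*}
  \sigma^2=\frac{a(2\ell-a)}{4(2\ell-1)}\geq\frac a8\geq8.
\end{align*}
A hypergeometric variable is distributed as a sum of independent Bernoulli variables~\cite{vatutin1982}. Such a sum, with variance $\sigma^2$, takes any given value with probability at most $0.47/\sigma$~\cite{baillon2016}. Hence $\P{|W-a/2|\leq1}\leq3\cdot0.47/\sqrt8<1/2$, and by symmetry $\P{W>a/2+1}\geq1/4$. On this last event, the integer $2W$ exceeds $\lfloor\alpha N\rfloor$. So $W>\alpha N/2=\alpha(\ell+1)$, and $\mathcal B$ occurs.

\medskip\noindent(ii) \textit{A consequence of validity.} Given the unordered set of drawn indices, the corresponding points are exchangeable, so $E_j>T$ has conditional probability at most $\alpha$. The event $\mathcal B$ is determined by this set, and on $\mathcal B$ the conditional probability that $j\in A$ is at least $\alpha$. Thus $\P{\mathcal B,\,E_j>T}\leq\P{\mathcal B,\,j\in A}$. Subtracting $\P{\mathcal B,\,j\in A,\,E_j>T}$ from both sides gives
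\begin{align} \label{eq:balance}
  \P{\mathcal B,\ j\notin A,\ E_j>T}\leq\P{j\in A,\ E_j\leq T}.
\end{align}
Given $i_1,\dots,i_\ell$ and $T$, the index $j$ is uniform on the remaining $\ell+1$ indices. Therefore $\P{j=i,\,E_i\leq T}\leq s_i/(\ell+1)$ for every $i$. Together with step~(i), this gives, for $i\notin A$,
\begin{align*}
  \P{\mathcal B,\ j=i,\ E_i>T}\geq\left(\frac1{4m}-\frac{s_i}{\ell+1}\right)_+\geq\frac{(1-8s_i)_+}{8(\ell+1)}.
\end{align*}
Substituting both bounds in~\eqref{eq:balance}, we obtain
\begin{align} \label{eq:balance2}
  \sum_{i\notin A}(1-8s_i)_+\leq\sum_{i\in A}8s_i.
\end{align}

\medskip\noindent(iii) \textit{The measure $\nu$.} Define a probability measure on $[0,\infty)$ by $\nu([t,\infty))=\min\{1,8\P{T\geq t}\}$. Its mean is at most $8\E{T}$, and
\begin{align*}
  \int K\,d\nu=\sum_{i=1}^m(1-8s_i)_+.
\end{align*}
If $8s_a\geq1$, all terms with $i\geq a$ vanish, so the sum is at most $a$. Otherwise, the terms with $i\in A$ add up to $a-\sum_{i\in A}8s_i$, and the whole sum is at most $a$ by~\eqref{eq:balance2}. As $a\leq\alpha N-2$, implication~\eqref{eq:feasible} yields
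\begin{align*}
  \E{\hat T\mid\text{data}}\leq32\,\E{T\mid\text{data}}.
\end{align*}

Given the training data, the calibration points are exchangeable, so $T$ has the same law as $T'_+$. Averaging over the calibration data proves the first claim. For unit weights,
\begin{align*}
  L\left(B_{T'}(X)\sd\Cor(X)\right)\geq L(B_{T'}(X))-L(\Cor(X))\geq2T'-2D(X).
\end{align*}
Hence $2T'_+\leq L(B_{T'}(X)\sd\Cor(X))+2D(X)$, and the second claim follows from~\eqref{eq:endpoints}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We prove the upper bound and then the two terms of the lower bound.

\medskip\noindent(i) \textit{Upper bound.} For $t>0$, Markov's inequality gives $u(t)\leq\varepsilon^p/t^p$. Also, $\Cor(x)\setminus B_t(x)$ has measure at most $2(D(x)-t)_+\leq2D(x)^p/t^{p-1}$, so $u(t)\leq2\Lambda\varepsilon^p/t^{p-1}$. Whichever term attains the minimum in $t_*$, one of these bounds gives $u(t_*)\leq2\alpha t_*$. All scores are at most one, so Theorem~\ref{thm:oracle}(a) applies with $\rho=1$ and an event of probability one. By~\eqref{eq:endpoints} and~\eqref{eq:Delta},
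\begin{align*}
  \mathcal R(\hat C)\leq2\varepsilon+8t_*+\frac{16}{\alpha}\left(2\alpha t_*+\frac54\sqrt{\frac\alpha N}\right)\leq42\,t_*+\frac{20}{\sqrt{\alpha N}},
\end{align*}
where we used $\varepsilon\leq t_*$.

\medskip\noindent(ii) \textit{The calibration term.} From now on, $C'$ is a valid method, $X$ is uniform on $[0,1]^d$, and the black box returns the constant interval $B=[\frac13,\frac23]$. Set
\begin{align*}
  \Gamma=L\left((C'(X)\cap[0,1])\setminus B\right)\in[0,1].
\end{align*}
Let $f_0$ be the density equal to $3(1-\alpha)$ on $B$ and $3\alpha/2$ on $[0,1]\setminus B$. If $Y$ has density $f_0$ and is independent of $X$, the oracle is $B$, and we have an instance with $D=0$. For this instance, $\P{Y\in C'(X)\setminus B}=(3\alpha/2)\E{\Gamma}$. Therefore~\eqref{eq:mad} gives
\begin{align} \label{eq:lb1}
  \mathcal R(C')\geq\E{\Gamma}\geq\frac1{6\sqrt{\alpha N}}.
\end{align}

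\medskip\noindent(iii) \textit{The estimation term.} We hide the errors of the black box on a random set of covariates that the data cannot locate. This device is familiar from impossibility results for conditional coverage~\cite{barber2021}. Put
\begin{align*}
  t=\frac{t_*}{6}\leq\frac16,\qquad v=\min\left\{\Lambda t,\frac14\right\},\qquad
  \pi=\frac{\alpha t}{v}=\alpha\max\left\{\frac1\Lambda,4t\right\}\leq\frac13.
\end{align*}
The definition of $t_*$ gives $\alpha t^p/\Lambda\leq\varepsilon^p/6$ and $4\alpha t^{p+1}\leq\varepsilon^p/9$. Hence $2\pi t^p\leq\varepsilon^p$. Define a second density by
\begin{align*}
  f_1(y)=\begin{cases}
    3\alpha/2, & 0\leq y<\frac13,\\
    3(1-\alpha-v), & \frac13\leq y\leq\frac23,\\
    v/t, & \frac23<y\leq\frac23+t,\\
    (\alpha/2)/(\frac13-t), & \frac23+t<y\leq1.
  \end{cases}
\end{align*}
Both $f_0$ and $f_1$ lie between $3\alpha/2$ and $\Lambda$ on $[0,1]$. The oracle for $f_1$ is $[\frac13,\frac23+t]$.

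Consider first an auxiliary model with i.i.d.\ points. Each point carries an unobserved label $\xi\sim\mathrm{Bernoulli}(\pi)$, independent of its covariates, and its response has density $f_\xi$. Then $Y$ is independent of $X$, with density $(1-\pi)f_0+\pi f_1$. This density gives mass $1-\alpha-\pi v=1-\alpha-\alpha t$ to $B$. It is at most $3\alpha$ outside $B$, because $\pi v/t=\alpha$. By validity,
\begin{align*}
  1-\alpha\leq1-\alpha-\alpha t+3\alpha\,\E{\Gamma},
\end{align*}
so $\E{\Gamma}\geq t/3$. The label $\xi$ of the test point is independent of $\Gamma$, and therefore
\begin{align} \label{eq:aux}
  \E{\Gamma\,\I{\xi=0}}\geq\frac{(1-\pi)t}{3}\geq\frac{t_*}{27}.
\end{align}

Now partition $[0,1]^d$ into $J$ cells of equal volume, and give the cells independent $\mathrm{Bernoulli}(\pi)$ labels. Given the labels, draw the $N$ points independently, with response density $f_0$ or $f_1$ according to the label of the cell that contains the covariates. Here $D=t$ on cells with label one and $D=0$ elsewhere. So the distribution is an instance whenever at most $2\pi J$ cells have label one, an event whose probability tends to one as $J\to\infty$.

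The $N$ covariates fall in distinct cells with probability at least $1-N^2/J$. Given such covariates, the labels and responses of the $N$ points have the same law as in the auxiliary model. Thus the two joint laws are within total variation distance $N^2/J$. When the test label is zero, the oracle is $B$ and the error of $C'$ is at least $\Gamma$. Averaging over the cell labels, and using $\Gamma\leq1$ and~\eqref{eq:aux}, we find that $\mathcal R(C')\geq t_*/27-o(1)$ as $J\to\infty$. Hence $\mathcal R(C')\geq t_*/27$. Together with~\eqref{eq:lb1}, this gives
\begin{align*}
  t_*+\frac1{\sqrt{\alpha N}}\leq33\,\mathcal R(C'). &\qedhere
\end{align*}
\end{proof}

\end{document}
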